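# Limits on Level Repulsion and on the Smoothness of Parametric Correlations in Gaussian Ensembles of Arbitrary Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The level velocity correlations of the elliptic GOE, GUE and GSE ensembles have Fourier tails $n^{-3}$, $n^{-4}$, $n^{-6}$, which reflect linear, quadratic and quartic level repulsion. We ask how much can be gained by allowing an arbitrary, possibly degenerate, Gaussian covariance. The answer depends on the density of the ensemble, its number of parameters relative to a GOE of the same real size. For density at least $\theta>0$ and sufficiently large matrices, we prove that a positive fraction of the spacings have at most quartic repulsion. If the ensemble is also centered, the Fourier tail of its lowest level cannot decay faster than $n^{-2-\mu}$, where $\mu$ runs through $1,2,4,8,12,\dots$ as $\theta$ decreases through $1/2,1/4,1/16,1/36,\dots$. Explicit ensembles show that these exponents and thresholds are sharp for the lowest level. Without a density assumption, the best exponent for the lowest level of a centered, non-scalar ensemble of $N\times N$ real, complex or quaternionic matrices ($\beta=1,2,4$) is $2+\beta(N-1)$.

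## I. INTRODUCTION

The subject of this paper is the motion of the levels $e_1(\varphi)\le\dots\le e_N(\varphi)$ of the periodic random matrix
$$H(\varphi)=H_1\cos\varphi+H_2\sin\varphi ,\tag{1.1}$$
where $H_1,H_2$ are independent samples of one centered Gaussian ensemble of self-adjoint matrices. The entries lie in $\mathbb F=\mathbb R,\mathbb C$ or $\mathbb H$, and $\beta=1,2,4$ accordingly. With brackets denoting the ensemble average, the velocity correlation of a level is
$$C_j(\varphi)=\langle e_j'(0)\,e_j'(\varphi)\rangle=\sum_n c^{(j)}_ne^{in\varphi}.\tag{1.2}$$

Guarneri, Życzkowski, Zakrzewski, Molinari and Casati [1] argued that such correlations are singular at $\varphi=0$, to a degree set by level repulsion. If spacings below $s$ have probability of order $s^{b+1}$, their analysis of complex branch points predicts $c_n\sim n^{-2-b}$. They confirmed this numerically for the GOE, GUE and GSE. There $b=\beta$, and the singular terms are $\varphi^2\ln|\varphi|$, $|\varphi|^3$ and $|\varphi|^5$. The relation to the density of avoided crossings was developed further in [2]. Nothing in the argument of [1] confines $b$ to three values, so one may ask whether other Gaussian ensembles continue the list.

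The values $1,2,4$ come from the codimension count of von Neumann and Wigner [3] and from Dyson's classification [4]. Both presuppose matrices that are generic subject to a symmetry. A Gaussian ensemble with degenerate covariance can live on any linear space of matrices, and there the count can fail. For instance, a matrix whose only nonzero entries are a vector $y\in\mathbb F^{N-1}$ below the corner and its adjoint has the levels $0,\pm|y|$, so that $b+1=\beta(N-1)$. Levels can also be permanently degenerate although the matrices have no common invariant subspace [5].

For arbitrary linear spaces, the closest results known to us are existence theorems. Friedland and Loewy [6] found the dimension that forces a nonzero matrix with a multiple extreme eigenvalue. Following Lax [7], Friedland, Robbin and Sylvester [8] found the dimension that forces some multiple eigenvalue. It involves the Radon–Hurwitz numbers and is unbounded in $N$. These theorems do not distinguish a crossing from a permanent degeneracy, or a conical crossing from a smooth contact. Both distinctions matter here.

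To describe our results, let $H_0+L$ be the support of a Gaussian ensemble, where $H_0$ is the mean and $L$ is a real linear space. Its elements are also real symmetric matrices of order $D=\beta N$. We call $d=\dim(L+\mathbb RI)$ the *number of parameters*, and $2d/D^2$ the *density*. For large $N$ the densities of the GOE, GUE and GSE tend to $1,1/2,1/4$. The eigenvalues of a matrix over $\mathbb F$ are denoted by $\lambda_1\le\dots\le\lambda_N$. Constants implied by $\lesssim,\gtrsim,\asymp$ may depend on the ensemble, so the limits $n\to\infty$ and $s\to0$ are taken at fixed $N$.

Section II relates Fourier tails to the codimension of conical points. Section III contains the main algebraic step, a block form for an arbitrary linear space of symmetric matrices containing the identity. In this form the numbers $1,2,4$ reappear without any symmetry having been assumed. In Section IV we deduce that, at density at least $\theta>0$ and for $N$ large, at least $\theta N/8$ spacings satisfy
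$${\rm Prob}(0<\lambda_{j+1}-\lambda_j<s)\gtrsim s^5 .\tag{1.3}$$

Section V treats the lowest level of a centered ensemble. Put $\theta_\mu=\gcd(\mu,4)/\mu^2$ and
$$\mu_*(\theta)=\max\{\mu:\theta_\mu\ge\theta\}=\begin{cases}1,&1/2<\theta\le1,\\ 2,&1/4<\theta\le1/2,\\ 4\lfloor 1/(2\sqrt\theta)\rfloor,&0<\theta\le1/4.\end{cases}\tag{1.4}$$
At density at least $\theta$ and for $N$ large, we prove
$$c^{(1)}_n+c^{(1)}_{n+1}\gtrsim n^{-2-\mu_*(\theta)}.\tag{1.5}$$
We construct ensembles attaining (1.5) for every $\theta<1/\beta$ other than the jump points of $\mu_*$. All the $c_n^{(j)}$ are nonnegative, so the lower bound also holds for the correlation averaged over the whole spectrum. In particular, for large matrices the GSE tail cannot be improved at any fixed density above $1/16$. At any density below $1/16$ it can be improved for the lowest level. A probability estimate needed for the examples is left to the Appendix.

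## II. FOURIER ANALYSIS

In this section the ensemble is centered, and $L$ carries the Euclidean norm that makes it a standard Gaussian. Fix a level $f=\lambda_j$, which is a Lipschitz function on $L$. Write
$$e(\varphi)=f(H(\varphi))=\sum_na_ne^{in\varphi},\qquad A_n=\langle|a_n|^2\rangle,\qquad c_n=n^2A_n .$$
By stationarity, different $a_n$ are orthogonal.

Let $\sigma_q$ be the norm of the component of degree $q$ in the Hermite expansion of $f$. Mehler's formula gives $\langle e(0)e(\varphi)\rangle=\sum_q\sigma_q^2\cos^q\varphi$. Hence, for $n\ge0$,
$$A_n=\sum_{q=n,n+2,\dots}\sigma_q^2\,2^{-q}\binom{q}{(q+n)/2},\qquad A_{n+2}\le A_n .\tag{2.1}$$
This monotonicity converts estimates on bands of harmonics into estimates on single harmonics.

### A. Conical points

By first order perturbation theory [9], the one-sided derivative $f'(x;v)$ exists for all $x,v\in L$. It is an eigenvalue of the compression of $v$ to the eigenspace of $f(x)$. We call $x$ *conical* if $f'(x;\cdot)$ is not linear. For $f=\lambda_1$ this means that some $v\in L$ has a non-scalar compression to the lowest eigenspace of $x$.

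Suppose that a submanifold $\Sigma$ of codimension $k$ consists of conical points. After shrinking it, we may assume that it is a graph over an open subset of $Z^\perp$, for some subspace $Z$ of dimension $k$. Choose a nonzero $\chi\in C_c^\infty(1,2)$ with $0\le\chi\le1$. Let $\psi$ be the Schwartz function with $\int\psi(t)e^{i\omega t}dt=\chi(\omega)$. Then, by (2.1),
$$w_n:=\int e(t/n)\psi(t)\,dt=\sum_l\chi(l/n)a_l,\qquad \langle|w_n|^2\rangle\le n(A_n+A_{n+1}).\tag{2.2}$$

Consider
$$F(x,z,y)=\int f'(x;z+ty)\psi(t)\,dt ,$$
which is continuous in $(z,y)$. Suppose that it vanishes for all $(z,y)$. Replacing $(z,y)$ by $(z+ay,by)$, with $a$ and $b\ne0$ arbitrary, shows that the Fourier transform of $t\mapsto f'(x;z+ty)$ is supported at the origin. This function is then a Lipschitz polynomial, hence affine. So $f'(x;\cdot)$ is affine on every line, and $x$ is not conical.

Letting $(z,y)$ run through a countable dense set, we therefore find $(z_0,y_0)$ such that $F(x,z_0,y_0)\neq0$ on a subset of $\Sigma$ of positive measure. In the Gaussian integral for $\langle|w_n|^2\rangle$, substitute
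$$H_1=x+(z_0+z)/n,\qquad H_2=y,\qquad x\in\Sigma,\quad z\in Z,\quad |z|<1 .$$
This substitution is injective and has Jacobian proportional to $n^{-k}$. We have $\int\psi=0$ and $n|e(t/n)-f(x)|\le{\rm const}\,(1+|t|)$, so dominated convergence gives $nw_n\to F(x,z_0+z,y)$. Fatou's lemma yields $\liminf n^{2+k}\langle|w_n|^2\rangle>0$. Together with (2.1) and (2.2), this proves:

**Lemma 1.** *If the conical points of a level contain a submanifold of codimension $k$, then $c_n+c_{n+1}\gtrsim n^{-1-k}$.*

### B. An upper bound

Now let $g\ge0$ be a Lipschitz function on $L$, positively homogeneous of degree one. Assume that $f$ is smooth where $g>0$, and that
$$|\nabla^pf|\lesssim g^{1-p}\quad\text{for each }p\ge1,\qquad {\rm Prob}(g<s)\lesssim s^k ,\tag{2.3}$$
where $k$ is a positive integer.

Put $R=(|H_1|^2+|H_2|^2)^{1/2}$ and $\gamma=g(H_1)/R$. The variable $\gamma$ is bounded and independent of $R$. Hence ${\rm Prob}(\gamma<s)\,{\rm Prob}(R\le1)\le{\rm Prob}(g<s)\lesssim s^k$.

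For $|\varphi|$ less than a small multiple of $\gamma$ we have $g(H(\varphi))\ge\gamma R/2$. The chain rule then gives $|e^{(p)}(\varphi)|\lesssim R\gamma^{1-p}$. Also $|e'|\lesssim R$ almost everywhere. The $p$-th finite difference with step $1/n$ therefore obeys
$$|\delta^pe(0)|\lesssim Rn^{-1}\min\{1,(n\gamma)^{1-p}\}.$$
For $p=k+1$ its mean square is $\lesssim n^{-2-k}$. That mean square equals $\sum_l|e^{il/n}-1|^{2p}A_l$, and by (2.1) the terms with $n/2\le l\le n$ contribute $\gtrsim nA_n$. We obtain:

**Lemma 2.** *Under the conditions (2.3), $c_n\lesssim n^{-1-k}$.*

## III. LINEAR SPACES OF SYMMETRIC MATRICES

A linear space $M$ of real symmetric matrices of order $D$ will be called *definite* if it contains a positive definite matrix. Its *degeneracy* $m(M)$ is the least nullity of a singular positive semidefinite element, the zero matrix included. If $I\in M$, this is the least multiplicity of the lowest eigenvalue.

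We shall bound $\dim M$ in terms of $m(M)$. The first step uses the standard device of passing to a limit under a one-parameter group. The resulting block form resembles the one Vinberg found for homogeneous cones [10], although no homogeneity is assumed here.

### A. Reduction to block form

A *reduction* of $M$ is a definite space $M'$ that is a limit, in the Grassmannian, of congruent spaces $g^TMg$ with $g$ invertible. It has the same dimension as $M$, and a reduction of a reduction is a reduction.

Moreover $m(M')\ge m(M)$. Indeed, let $x\in M'$ be singular and semidefinite, and let $x^+\in M'$ be positive definite. Approximate them by $x_t,x_t^+$ in the congruent spaces. For suitable $\lambda_t\to0$ the matrix $x_t-\lambda_tx_t^+$ is singular and semidefinite. Its nullity is at least $m(M)$, and so is that of its limit $x$.

An orthogonal decomposition $\mathbb R^D=\bigoplus U_a$, with projections $P_a$, is a *grading* if the space contains $P_axP_b+P_bxP_a$ whenever it contains $x$. Equivalently, the space is invariant under congruence by all $\sum t_aP_a$ with $t_a>0$. We call the $U_a$ *sites* and write $m_a=\dim U_a$. For a set $S$ of sites, $U_S$ denotes their sum.

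Suppose that a graded definite space $M$ contains a semidefinite $x$ supported on $U_S$, whose kernel $U'$ in $U_S$ is neither $0$ nor $U_S$. Let $U''=U_S\ominus U'$. We claim that some reduction is graded with the sites of $S$ replaced by $U'$ and $U''$.

Let $g_t$ be multiplication by $t$ on $U''$ and the identity on its orthogonal complement. The limit of $g_tMg_t$ as $t\to0$ exists, because the Plücker coordinates are polynomials in $t$. It is invariant under the $g_t$, and under the scalings of $U_S$ and of the other sites, so it has the required grading. It contains $x$, since $g_txg_t=t^2x$. For positive definite $x^+\in M$ it also contains $\lim g_tx^+g_t$, which is semidefinite with kernel $U''$. The sum of these two matrices is positive definite, which proves the claim.

Among all graded reductions of $M$, choose one for which the sequence
$$(\text{number of sites of dimension }1,\ \text{number of sites of dimension }2,\ \dots)$$
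is lexicographically largest. A replacement of the kind just described can then never create a site smaller than all those it removes.

In particular, the diagonal blocks at each site form a space of dimension one, since a larger definite space contains a nonzero singular semidefinite element. After a congruence within each site, all diagonal blocks are scalar and all $P_a$ belong to the space. Subtracting a multiple of $\sum_{a\in S}P_a$ from an element supported on $U_S$, we also get:

**Lemma 3.** *Every definite space has a graded reduction with scalar diagonal blocks and the following property. If an element is supported on $U_S$, its lowest and highest eigenvalues on $U_S$ have multiplicity at least $\min_{a\in S}m_a$.*

For the rest of this section we work in this reduction and number the sites so that $m_1\le m_2\le\cdots$. Since $I-P_a$ is semidefinite, $m_a\ge m(M)$.

Call a linear map $h$ *conformal* if $h^Th$ is scalar. If $a<b$ and $h:U_a\to U_b$ is a block of an element, Lemma 3 applied to $h+h^T$ shows that $h$ is conformal. Blocks from $U_a$ to a sum of later sites are therefore conformal too. Evaluation at a nonzero vector is injective on any linear space $T$ of conformal maps, so
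$$\dim T\le\dim\sum_{h\in T}{\rm range}\,h .\tag{3.1}$$

Let $D_a=\sum_{b>a}m_b$, and let $d_a$ be the dimension of the space of blocks from $U_a$ to $\bigoplus_{b>a}U_b$. Then
$$\dim M=\sum_a(1+d_a),\qquad d_a\le D_a,\qquad\sum_am_aD_a\le D^2/2 .\tag{3.2}$$
As $D_a\le D-a\,m(M)$, a first consequence is
$$\dim M\le\sum_{a\ge1}\bigl(D+1-a\,m(M)\bigr)_+ .\tag{3.3}$$

### B. Effective couplings

Let $G$ be a set of $k$ sites of the same dimension $\nu$. Let $W$ be the sum of all sites after the last site of $G$. For $a\in G$, let $T_a$ be the space of blocks from $U_a$ to $W$. Eliminating $W$ produces couplings $y^Tz$ between sites $a,b\in G$, where $y\in T_a$ and $z\in T_b$. We want to prescribe these couplings independently of one another. For this we discard forms of low rank, as in the regularization of systems of forms in number theory [11].

For subspaces $T_a'\subset T_a$, put
$$\mathcal H_{ab}={\rm span}\{y^Tz:\ y\in T'_a,\ z\in T'_b\},\qquad a\ne b .$$
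Start with $T_a'=T_a$, and let $r_0=2k^2\nu^4$. Suppose that, for some $a\ne b$ and some nonzero linear functional $\ell$ on $\mathcal H_{ab}$, the bilinear form $\ell(y^Tz)$ has rank at most $r_0$. Then replace $T'_a$ by the left kernel of this form. This lowers $\sum\dim\mathcal H_{ab}$, so the procedure stops after at most $k^2\nu^2$ steps. At that point
$$\dim T_a'\ge\dim T_a-2k^4\nu^6 .\tag{3.4}$$
All the remaining forms have rank above $r_0$. Hence the products $y^Tz$ still span $\mathcal H_{ab}$ when $y$ and $z$ are each subjected to $r_0/2$ linear conditions.

We can thus choose pairs $(y^i,z^i)$ one after another, each belonging to some $T'_a\times T'_b$ with $a<b$, so that:

* the products $(y^i)^Tz^i$ belonging to a given $(a,b)$ form a basis of $\mathcal H_{ab}$;
* maps from different pairs have orthogonal ranges.

Indeed, at most $k^2\nu^2$ maps are chosen, and each imposes $\nu^2$ conditions on the later ones.

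Given arbitrary $h_{ab}\in\mathcal H_{ab}$ for $a<b$, let $\xi_i$ be their coordinates in these bases. Let $y_a$ be the sum of those $\xi_iy^i$ and those $z^i$ which were chosen in $T'_a$. Then $y_a^Ty_b=h_{ab}$ for all $a<b$.

Let $\mathcal E$ be the space of symmetric matrices on $U_G$ with scalar diagonal blocks and with off-diagonal blocks in the $\mathcal H_{ab}$. For $E\in\mathcal E$, take $Y=(y_a)_{a\in G}$ as above with $h_{ab}=-E_{ab}$. Then $E+Y^TY$ is a combination of the $P_a$. Therefore
$$\widehat E=\begin{pmatrix}E+Y^TY&Y^T\\Y&I_W\end{pmatrix}=\begin{pmatrix}I&Y^T\\0&I\end{pmatrix}\begin{pmatrix}E&0\\0&I_W\end{pmatrix}\begin{pmatrix}I&0\\Y&I\end{pmatrix}\tag{3.5}$$
belongs to the reduction and depends continuously on $E$. If $E$ is semidefinite, so is $\widehat E$, with the same nullity on $U_G\oplus W$. Lemma 3 now gives:

**Lemma 4.** *The lowest and highest eigenvalues of every $E\in\mathcal E$ have multiplicity at least $\nu$.*

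### C. Cycles of couplings

We next show that only few of the spaces $\mathcal H_{ab}$ can have dimension above four. By Lemma 4, applied to a single coupling, each element of $\mathcal H_{ab}$ is a multiple of an orthogonal map.

Take a cycle of $l\ge3$ distinct sites of $G$, with orthogonal couplings $h_1,\dots,h_l$ along its edges. Call $g=h_1\cdots h_l$ its *holonomy*. The matrix with these couplings and zero diagonal has, on the sites of the cycle, the eigenvalues $2\cos((\omega+2\pi j)/l)$ with $0\le j<l$. Here $e^{i\omega}$, $-\pi<\omega\le\pi$, runs through the eigenvalues of $g$. Unless $g=-I$, the multiplicity of the highest eigenvalue is the number of $\omega$ of least modulus. By Lemma 4, all the $|\omega|$ are equal. Hence *every holonomy has a scalar symmetric part*. In particular it is antisymmetric whenever it is traceless.

Call an edge $ab$ *thick* if $\dim\mathcal H_{ab}\ge5$. We claim that every holonomy $g$ of a cycle of thick edges is antisymmetric.

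Choose bases in which $h_1=\dots=h_{l-1}=I$ and $h_l=g$. The coupling spaces of the first two edges then contain $I$. By polarization, their traceless elements are antisymmetric. These form spaces $\mathcal A,\mathcal B$ of dimension at least four.

Let $A\in\mathcal A$ and $B\in\mathcal B$. The last edge is thick, so it carries a coupling $K\ne0$ with
$${\rm tr}\,K={\rm tr}\,AK={\rm tr}\,BK={\rm tr}\,ABK=0 .$$
These four matrices are multiples of holonomies, hence antisymmetric. The first three statements say that $K$ is antisymmetric and anticommutes with $A$ and $B$. The fourth then reads $BAK=ABK$. Since $K$ is invertible, $AB=BA$.

Now write $g=tI+g_0$ with $g_0$ antisymmetric, and restrict $A,B$ by ${\rm tr}\,Ag={\rm tr}\,Bg=0$. Then $Ag_0$ and $Bg_0$ are antisymmetric, so $g_0$ anticommutes with $A$ and $B$. Thus $AB$ is symmetric and commutes with $g_0$. The symmetric part of $ABg$ is therefore $tAB$, and this must be scalar. For a fixed $B\ne0$, the admissible $A$ form a space of dimension at least three, so they are not all multiples of $B^{-1}$. Hence $t=0$, as claimed.

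Suppose that the graph of thick edges contained a subdivision of the complete graph on four vertices $0,1,2,3$. Choose orthogonal couplings on its edges, and bases in which those on the three paths from $0$ equal $I$. Let $X_1,X_2,X_3$ be the products along the paths $12$, $23$, $31$. The seven cycles have holonomies
$$X_1,\quad X_2,\quad X_3,\quad X_1X_2,\quad X_2X_3,\quad X_3X_1,\quad X_1X_2X_3 .$$
Antisymmetry of the first six makes the $X_i$ anticommute. The seventh is then symmetric. It is also antisymmetric and invertible, which is impossible.

Dirac's theorem [12] states that a graph with no subdivision of the complete graph on four vertices is three-colourable. So $G$ splits into three classes without thick edges.

On an edge that is not thick we can say more. In suitable bases, a coupling space of dimension at least two contains a complex structure. One of dimension at least three contains two anticommuting complex structures. These force $2\mid\nu$ and $4\mid\nu$, respectively. We have proved:

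**Lemma 5.** *The set $G$ splits into three classes such that $\dim\mathcal H_{ab}\le\gcd(\nu,4)$ whenever $a\ne b$ lie in the same class.*

### D. Counting parameters

Fix one class. For $a$ in it, let $T_a^0$ be the space of those $y\in T'_a$ with $z^Ty=0$ for all $z\in T'_b$ and all other $b$ in the class. The ranges of different $T_a^0$ are orthogonal. By (3.1), the sum of $\dim T_a^0$ over the class is at most $\dim W$.

To bound the codimension of $T_a^0$, start from $V_0=T_a'$. As long as $V_{i-1}\ne T_a^0$, choose $y_i\in V_{i-1}$ and $z_i\in T'_b$, for some other $b$ in the class, with $z_i^Ty_i\ne0$. Put
$$V_i=\{y\in V_{i-1}:z_i^Ty=0\}.$$
Each step lowers the dimension by at most $\gcd(\nu,4)$. The block matrix $(z_i^Ty_j)$ is triangular with invertible diagonal blocks, and it factors through $W$. So there are at most $\dim W/\nu$ steps, and
$$\dim T'_a-\dim T_a^0\le\theta_\nu\,\nu\dim W\le\theta_\nu m_aD_a .$$

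If the sites of $G$ are consecutive, then $\dim T_a\ge d_a-k\nu$ by (3.1). Adding over the three classes and using (3.4), we find
$$\sum_{a\in G}d_a\le3D+\theta_\nu\sum_{a\in G}m_aD_a+O_{k,\nu}(1).\tag{3.6}$$

Let $\vartheta$ be such that $\theta_\nu\le\vartheta$ for all $\nu\ge m(M)$. Sites with $m_a\ge1/\vartheta$ satisfy $d_a\le\vartheta m_aD_a$ directly, by (3.2). Divide the sites of each smaller dimension into groups of $k$ consecutive ones. There are at most $D/k$ groups, to which (3.6) applies. At most $k/\vartheta$ sites are left over, each with $d_a\le D$. Summing and using (3.2), we reach the main result of this section.

**Proposition.** *Let $M$ be a definite space of order $D$, and let $\theta_\nu\le\vartheta$ for all $\nu\ge m(M)$. Then, for every positive integer $k$,*
$$\dim M\le\Bigl(\frac\vartheta2+\frac3k\Bigr)D^2+O_{k,\vartheta}(D).\tag{3.7}$$

The leading term is sharp. Let $\mathbb K$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$, of real dimension $\gcd(\nu,4)$. Repeating a self-adjoint matrix over $\mathbb K$ along the diagonal $\nu/\gcd(\nu,4)$ times gives degeneracy $\nu$ and dimension asymptotic to $\theta_\nu D^2/2$. To leading order, then, no degeneracy of the lowest level costs fewer parameters than one produced by a symmetry.

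## IV. LEVEL REPULSION

Consider a Gaussian ensemble with arbitrary mean $H_0$ and with density at least $\theta$. Put $M=L+\mathbb RI$ and $\epsilon=\theta/2$, so that $\dim M\ge\epsilon D^2$.

In the GSE, a level crossing is surrounded by a four-sphere on which the eigenvectors form the quaternionic Hopf bundle [13]. We shall find a multiple of this bundle in our ensemble.

### A. Sixteen coupled sites

Pass to the reduction of Lemma 3. Call a site *useful* if
$$a>\epsilon D/4,\qquad m_a\le2/\epsilon,\qquad d_a\ge\epsilon D/4 .$$
By (3.2), the sites violating any one of these conditions contribute at most $\epsilon D^2/4$ to $\sum d_a$. Since $\sum d_a\ge\epsilon D^2-D$, there are at least $\epsilon D/4-1$ useful sites.

Fix $k$, to be chosen depending only on $\epsilon$. The useful sites make up a positive fraction of the indices, and their dimensions are bounded. So for large $D$ there is a set $G$ of $k$ useful sites of one dimension $\nu$, whose indices lie in an interval of length $O_{k,\epsilon}(1)$. By (3.1) and (3.4), we then have $\dim T'_a\ge\epsilon D/5$ for all $a\in G$, if $D$ is large.

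If $\mathcal H_{ab}=0$ for all pairs in a subset of $G$, the ranges of the corresponding $T'_a$ are orthogonal. By (3.1), such a subset has at most $5/\epsilon$ elements.

Fix bases in the sites, and partition $O(\nu)$ into finitely many cells of diameter at most $1/10$ in operator norm. If $a<b$ and $\mathcal H_{ab}\ne0$, choose an orthogonal $h_{ab}\in\mathcal H_{ab}$ and colour the pair by its cell. Give the remaining pairs one further colour.

By Ramsey's theorem, for $k$ large in terms of $\epsilon$, there is a monochromatic subset with more than $\max(16,5/\epsilon)$ elements. Its colour must be a cell. Take sixteen of its sites, and change bases in the last eight so that
$$\|h_{ab}-I\|\le1/10\tag{4.1}$$
for $a$ among the first eight and $b$ among the last eight.

### B. A nontrivial bundle of eigenvectors

For $q\in\mathbb HP^1=S^4$, let $X(q)$ be the real $8\times8$ matrix of the orthogonal projection of $\mathbb H^2$ onto the line $q$. Its range is the Hopf bundle $\eta$, of real rank four. The first Pontryagin class of $\eta$ is twice a generator of $H^4(S^4;\mathbb Z)$ [14]. Hence the sum of $\nu$ copies of $\eta$ and a trivial bundle is never trivial.

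Index the rows of $X$ by the first eight sites and the columns by the last eight. Define
$$E(q)=I-2\sum_{a,b}X_{ab}(q)\,(h_{ab}+h_{ab}^T)\ \in\ \mathcal E .$$
If every $h_{ab}$ were the identity, the eigenvalues would be $-1,1,3$, and the negative eigenspaces would form the bundle $\nu\eta$. By (4.1), the actual matrix differs from that one by at most $\frac2{10}(\sum X_{ab}^2)^{1/2}=\frac25$ in norm. So $E(q)$ is invertible, and its negative bundle is isomorphic to $\nu\eta$. By (3.5), the same holds for $\widehat E(q)$ on $U_G\oplus W$.

Let $0\le i\le\epsilon D/4$. Extend $\widehat E(q)$ by $-I$ on the first $i$ sites, and by $+I$ on the other sites outside $U_G\oplus W$. This gives a continuous family of invertible matrices in the reduction. Its negative bundle is nontrivial and has rank $4\nu+m_1+\dots+m_i$.

These properties are stable under uniformly small perturbations and under congruence. Projecting onto a nearby space $g^TMg$, we therefore obtain such a family in $M$ itself. Multiply it by a large constant, add $H_0$, and subtract a scalar matrix depending continuously on $q$. This yields a continuous map
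$$Q:S^4\to H_0+L$$
along which $\lambda_j<\lambda_{j+1}$, and for which the bundle of the lowest $j$ levels is nontrivial. Here $\beta j=4\nu+m_1+\dots+m_i$. Different $i$ give different $j$, so at least $\epsilon D/4\ge\theta N/8$ indices occur.

### C. Small spacings

Let $Z_j\subset H_0+L$ be the set where $\lambda_j=\lambda_{j+1}$. It is closed and semialgebraic, hence a finite union of submanifolds [15].

Suppose that its codimension were at least six. Approximate $Q$ by a smooth map, and extend it smoothly to the five-dimensional ball. The translations that make this ball meet $Z_j$ form a null set, so a small translate avoids $Z_j$. The bundle would then extend over the ball and be trivial. Therefore $Z_j$ contains a submanifold of codimension at most five.

The spacing $\lambda_{j+1}-\lambda_j$ is Lipschitz. If $Z_j$ has measure zero, a tubular neighbourhood of that submanifold gives (1.3).

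Otherwise $Z_j$ contains a small ball. Join it by parallel segments to a ball on which the spacing is bounded away from zero. For small $s$, each segment has a part of length $\gtrsim s$ where the spacing lies in $(0,s)$. The probability in (1.3) is then even $\gtrsim s$. In both cases we have:

**Theorem 1.** *For every $\theta>0$ there is $N_0(\theta)$ with the following property. In every Gaussian ensemble of order $N\ge N_0(\theta)$ and density at least $\theta$, whatever its mean and covariance, at least $\theta N/8$ indices $j$ satisfy*
$${\rm Prob}(0<\lambda_{j+1}-\lambda_j<s)\gtrsim s^5,\qquad 0<s\le1 .$$

The GSE shows that the exponent cannot be lowered. The matrix with levels $0,\pm|y|$ from the Introduction shows that the density assumption cannot be omitted.

## V. THE LOWEST LEVEL

### A. Lower bounds on the Fourier tail

Let the ensemble be centered, with $d\ge2$. We shall show that, if its lowest level has few conical points, a large subspace of $M=L+\mathbb RI$ has high degeneracy. All sets below are semialgebraic, so dimensions add along fibres in the usual way [15].

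Let $\mathcal S$ be the set of singular positive semidefinite elements of $M$. The projection to $M/\mathbb RI$ identifies $\mathcal S$ with a vector space of dimension $d-1$. Put $m=m(M)$, so that $\beta\le m<D$. Let $\mathcal U$ be the set of kernels of dimension $m$ of elements of $\mathcal S$.

For $U\in\mathcal U$, the space $M_U=\{y\in M:yU=0\}$ is a definite space on $U^\perp$. Its degeneracy $\mu(U)$ satisfies $1\le\mu(U)\le D-m\le\beta(N-1)$. Two different members of $\mathcal U$ intersect trivially, because the kernel of a sum of semidefinite matrices is the intersection of their kernels.

To estimate $\dim M_U$, let $x\in\mathcal S$ have kernel $U$, and let $y\in M$. By the definition of $m$, the lowest $m$ eigenvalues of the real matrix $x+ty$ coincide. So the compression of $y$ to $U$ is scalar. For a fixed nonzero $u\in U$, this gives $yu\in\mathbb Ru\oplus U^\perp$.

If $yu=0$, those $m$ eigenvalues vanish for small $t$. Then $x+ty$ is semidefinite with zero compression to $U$, which forces $yU=0$. Hence $M_U$ is the kernel of $y\mapsto yu$, and
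$$d\le\dim M_U+D-m+1 .\tag{5.1}$$

The elements of nullity $m$ form a nonempty open subset of $\mathcal S$. Those with a given kernel $U$ form an open subset of $M_U$. Divide $\mathcal U$ into finitely many parts according to the values of $\dim M_U$ and $\mu(U)$. On one part $\mathcal U'$ we must have
$$\dim\mathcal U'+\dim M_U=d-1 .$$
Let $\mu$ be the value of $\mu(U)$ on this part.

Consider the pairs $(U,x)$ with $U\in\mathcal U'$ and with $x\in\mathcal S\cap M_U$ of nullity $m+\mu$. For fixed $U$, these $x$ form a nonempty open part of the boundary of the semidefinite cone of $M_U$. The set of pairs therefore has dimension $d-2$.

For fixed $x$, the unit spheres of the admissible $U$ are disjoint $(m-1)$-spheres in the $(m+\mu-1)$-sphere of $\ker x$. So these $U$ form a set of dimension at most $\mu$. The matrices $x$ that occur thus form a nonempty set of codimension at most $\mu+1$ in $\mathcal S$.

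At each such $x$, an element with kernel $U$ has a nonzero singular compression to $\ker x$. This compression is not scalar. Since $L$ maps linearly onto $M/\mathbb RI$, the conical points of $\lambda_1$ have codimension at most $\mu+1$ in $L$. Lemma 1 gives $c_n^{(1)}+c_{n+1}^{(1)}\gtrsim n^{-2-\mu}$.

It remains to bound $\mu$. Applying (3.3) to $M_U$ and using (5.1) gives (5.3) below. Suppose next that the density is at least $\theta$ and that $\mu>\mu_*(\theta)$. Apply the Proposition to $M_U$, with
$$\vartheta=\max\{\theta_\nu:\nu>\mu_*(\theta)\}<\theta$$
and with $k$ so large that $\vartheta+6/k<\theta$. By (5.1) we get $2d<\theta D^2$ once $D$ is large in terms of $\theta$, a contradiction. This proves:

**Theorem 2.** *For every centered Gaussian ensemble with $d\ge2$ there is an integer $\mu$, with $1\le\mu\le\beta(N-1)$, such that*
$$c^{(1)}_n+c^{(1)}_{n+1}\gtrsim n^{-2-\mu},\tag{5.2}$$
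$$d\le\sum_{j\ge0}\bigl(\beta(N-1)+1-j\mu\bigr)_+ .\tag{5.3}$$
*If the density is at least $\theta\in(0,1]$ and $N$ is large in terms of $\theta$, then $\mu\le\mu_*(\theta)$.*

For example, by (5.3), every centered real ensemble with $d>(N+1)^2/4$ has a lowest level whose tail is at least as heavy as the GOE tail $n^{-3}$. Inequality (5.3) has the same form as Zak's bound for smooth varieties with a given secant defect [16], though that result is not used here.

### B. Bordered ensembles

The matrices we use to attain these bounds come from the inductive construction of homogeneous cones [10]. What has to be established is their Fourier tail.

Let $\mu\le\beta(N-1)$ be a positive multiple of $\beta$, and put
$$\kappa=\gcd(\mu,4),\qquad r=\lfloor\beta(N-1)/\mu\rfloor .$$
Let $\mathbb K\supset\mathbb F$ be the algebra $\mathbb R$, $\mathbb C$ or $\mathbb H$ of dimension $\kappa$. The space $V$ of $r\times(\mu/\kappa)$ matrices over $\mathbb K$ is a right $\mathbb F$-vector space of dimension $r\mu/\beta$. A self-adjoint $r\times r$ matrix $S$ over $\mathbb K$ acts on $V$ by left multiplication, as a self-adjoint operator $S_V$. On $\mathbb F\oplus V$, define
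$$H=\begin{pmatrix}h&y^*\\y&S_V\end{pmatrix}.\tag{5.4}$$
Here $S$ is drawn from the canonical Gaussian ensemble over $\mathbb K$, while $h\in\mathbb R$ and the real components of $y\in V$ are standard normal. All these variables are independent.

If the order falls short of $N$, we append diagonal entries equal to $h$. They do not affect the lowest level, and we ignore them below. The number of parameters is
$$d=1+r\mu+r+\kappa r(r-1)/2 .\tag{5.5}$$

Let $s_1\le\dots\le s_r$ be the eigenvalues of $S$. To each corresponds an eigenspace of $S_V$ of real dimension $\mu$. Let $w_j$ be the squared norm of the component of $y$ in that eigenspace. Given $S$, the $w_j$ are independent $\chi^2_\mu$ variables. The function
$$p_H(\lambda)=\Bigl(h-\lambda-\sum_{j=1}^r\frac{w_j}{s_j-\lambda}\Bigr)\prod_{j=1}^r(s_j-\lambda)\tag{5.6}$$
is a polynomial in $\lambda$ and in the entries of $H$. Indeed, the product is polynomial by Newton's identities, and its product with $(S_V-\lambda)^{-1}$ is polynomial by the Cayley–Hamilton relation.

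The roots of $p_H$ interlace with the $s_j$:
$$\rho_0\le s_1\le\rho_1\le\dots\le s_r\le\rho_r .$$
The spectrum of $H$ consists of the $\rho_j$, together with each $s_j$ repeated $\mu/\beta-1$ times. Hence $\rho_j=\lambda_{1+j\mu/\beta}$. In particular $\rho_0$ is the lowest level, and every $\rho_j$ is 1-Lipschitz in the operator norm. We verify (2.3) for $f=\rho_0$, $g=\rho_1-\rho_0$ and $k=\mu+1$.

Fix $H$ with $g>0$, and let $|\lambda-\rho_0|=g/2$. For $v\in L$ with $\|v\|\le g/4$, comparison of the roots gives
$$|p_{H+v}(\lambda)/p_H(\lambda)|\le(3/2)^{r+1}.$$
This ratio is a polynomial of bounded degree in $v/g$, bounded on a fixed real ball and equal to $1$ at the origin. Its coefficients are therefore bounded. So it differs from $1$ by less than $1$ for all complex $v$ with $\|v\|\le\alpha g$, where $\alpha>0$ does not depend on $H$ or $\lambda$.

By Rouché's theorem, $\rho_0$ extends holomorphically to this complex ball and moves by at most $g/2$ there. Cauchy's estimates give the derivative bounds in (2.3). The bound ${\rm Prob}(g<s)\lesssim s^{\mu+1}$ is proved in the Appendix. Lemma 2 now yields $c_n^{(1)}\lesssim n^{-2-\mu}$.

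For the opposite inequality, put
$$\Gamma(\lambda)=h-\lambda-\sum_{j\ge2}\frac{w_j}{s_j-\lambda}.\tag{5.7}$$
Where $s_1$ is simple, the conditions $w_1=0$ and $\Gamma(s_1)=0$ define a submanifold of codimension $\mu+1$. On it, the lowest eigenspace contains nonzero vectors with vanishing first coordinate, and also a vector with nonvanishing first coordinate. A variation of $h$ has a non-scalar compression there, so Lemma 1 applies. We conclude:

**Theorem 3.** *For every positive multiple $\mu$ of $\beta$ with $\mu\le\beta(N-1)$, the centered ensemble (5.4) has the number of parameters (5.5), and its lowest level satisfies*
$$c_n^{(1)}+c_{n+1}^{(1)}\asymp n^{-2-\mu}.$$

Comparison with Theorem 2 gives the following.

1. The choice $\mu=\beta(N-1)$ attains the largest exponent allowed at order $N$, namely $2+\beta(N-1)$.
2. Equality holds in (5.3) for that choice. It also holds when $\mu\in\{1,2,4\}$ is a multiple of $\beta$ dividing $\beta(N-1)$. In particular, the threshold $(N+1)^2/4$ is exact for odd $N\ge3$.
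3. For fixed $\mu$ and $N\to\infty$, the density tends to $\theta_\mu$. If $\theta<1/\beta$, then $\mu_*(\theta)$ is a multiple of $\beta$. Hence (1.5) is attained for all large $N$ whenever $\theta<1/\beta$ is not a jump point of $\mu_*$.

## VI. CONCLUSIONS

Among large Gaussian ensembles with a positive density of parameters, quartic repulsion cannot be exceeded throughout the spectrum, even when no symmetry is assumed. For the lowest level of a centered ensemble, the three Fourier tails found in [1] are the first three steps of the staircase (1.4). The remaining steps are realized by bordering repeated copies of a GSE matrix.

The bordered ensembles also show that the rule of [1] linking the tail to the repulsion exponent depends on crossings being conical. Let $\mu>\beta$, so that $s_1$ is itself a level. When $\Gamma(s_1)\ge1$, equation (5.6) gives $s_1-\rho_0\le w_1$. A lowest spacing below $s$ thus has probability $\gtrsim s^{\mu/2}$, while the tail is $n^{-2-\mu}$. The two levels touch smoothly, and this contact produces no singularity.

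The same phenomenon leaves one question open. Our examples go beyond $n^{-6}$ for the lowest level, and we do not claim this for the average over all levels. For large centered ensembles, Theorem 2 excludes a faster decay of that average at fixed densities above $1/16$. At lower positive densities, Section IV provides crossings of codimension at most five. If these could be shown to be conical, Lemma 1 would exclude a faster decay there as well. We have not proved this.

## APPENDIX

We prove that ${\rm Prob}(\rho_1-\rho_0<s)\lesssim s^{\mu+1}$ for $0<s\le1$ in the ensemble (5.4). For $r=1$ this follows from $(\rho_1-\rho_0)^2=(h-s_1)^2+4w_1$.

Let $r\ge2$ and $\tau=s_2-s_1$. It suffices to show that the probability conditional on $S$ is
$$\lesssim s^{\mu+1}e^{|s_1|}(1+1/\tau).\tag{A.1}$$
Indeed, the joint density of the $s_j$ contains the factor $\tau^\kappa$ and a Gaussian weight, so $e^{|s_1|}(1+1/\tau)$ has a finite average. On the event in question we have, almost surely,
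$$s_1-s<\rho_0<s_1<\rho_1<s_1+s .$$

Suppose first that $\tau<2s$. Since $H-\rho_0$ is semidefinite,
$$w_j\le(s_j-\rho_0)(h-\rho_0)\le3s\,(|h|+|s_1|+1),\qquad j=1,2 .$$
A $\chi^2_\mu$ variable is smaller than $t$ with probability $\lesssim t^{\mu/2}$. The conditional probability is therefore $\lesssim s^\mu e^{|s_1|}$. This implies (A.1), because $1<2s/\tau$.

Suppose next that $\tau\ge2s$. The function $\Gamma$ of (5.7) is concave and decreasing for $\lambda<s_2$. It satisfies $\Gamma(\rho_i)=w_1/(s_1-\rho_i)$ for $i=0,1$, so it has a zero $\zeta\in(\rho_0,\rho_1)$. Put
$$t_j=s_j-\zeta\ge\tau/2\quad(j\ge2),\qquad J=-\Gamma'(\zeta)=1+\sum_{j\ge2}w_j/t_j^2 .$$
By concavity, $\Gamma(\rho_0)\le sJ$, and so $w_1\le s^2J$. Neither $\zeta$ nor $J$ depends on $w_1$. Given the other variables, this inequality has probability $\lesssim s^\mu J^{\mu/2}$.

Now change variables from $h$ to $\zeta$, using $h=\zeta+\sum_{j\ge2}w_j/t_j$ and $dh=J\,d\zeta$. The standard normal density is at most $e^{-h}$. The conditional probability is thus
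$$\lesssim s^\mu\int_{|\zeta-s_1|<s}e^{-\zeta}\,\Bigl\langle J^{1+\mu/2}\exp\Bigl(-\sum_{j\ge2}w_j/t_j\Bigr)\Bigr\rangle\,d\zeta ,\tag{A.2}$$
where the average is over $w_2,\dots,w_r$. For a $\chi^2_\mu$ variable $w$ and $t>0$,
$$\bigl\langle(w/t^2)^{1+\mu/2}e^{-w/t}\bigr\rangle\lesssim t^{-2-\mu}\int_0^\infty w^\mu e^{-w/t}dw\lesssim\frac1t .$$
The average in (A.2) is therefore $\lesssim1+1/\tau$, and (A.1) follows.
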